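# Scheduling of EV Battery Swapping: A Tight Limit on Approximation in Passive Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** You *et al.* assign electric vehicles (EVs) to battery swapping stations by solving a convex relaxation of a joint assignment and optimal power flow problem and discretizing the result. We ask how far a polynomial-time method can improve on this. We measure a schedule by its *excess*: the number of battery loads by which it misses the grid limits or the optimal cost under the exact AC equations. Consider feasible instances with $N$ stations on a radial feeder whose loss level, roughly its relative voltage drop at full load, is at most $\varepsilon\le 1/100$. The discretization rules of You *et al.* can leave an excess of order $\varepsilon N$. We prove that, unless P = NP, no polynomial-time algorithm guarantees excess $c\varepsilon^2N$, for an absolute constant $c>0$. This holds even on passive feeders, where only the substation generates. On passive feeders we attain excess $O(\varepsilon^2N+\log^2(1/\varepsilon))$ with a strengthened relaxation and a new discretization, so the lower bound is tight for $N\ge\varepsilon^{-2}\log^2(1/\varepsilon)$. With dispatchable generators on the feeder, the lower bound rises to $c\varepsilon N$.

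## I. Introduction

### A. Motivation

You *et al.* [1], [2] study how to send each EV to a station where it can swap its battery. The returned batteries are charged from a distribution network. The assignment is therefore chosen together with an optimal power flow (OPF), so that travel and generation costs are small and the grid stays within its limits.

The exact method of [2] solves a mixed-integer program in every iteration. To obtain a scalable method, [1] uses the second-order cone programming (SOCP) relaxation of OPF, allows fractional assignments, and discretizes at the end. Its Theorem 1 bounds the number of fractional EVs by $N(N-1)/2$ for $N$ stations, which suggests that little is lost in the last step.

A count of fractional EVs leaves two questions open. First, how much can discretization overload the grid or raise the cost? Second, how much of this could a better relaxation, or any other efficient method, avoid?

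Both answers depend on line losses. Without them, all batteries are identical loads and the problem is a minimum-cost flow problem. With them, every station contributes a small error, and these errors add up at the substation. Sec. II defines the loss level of a feeder and the excess of a schedule. For feasible instances with loss level at most $\varepsilon\le1/100$, we prove the following worst-case bounds.

| Method | Feeder | Excess, in battery loads |
|---|---|---|
| Relaxation and discretization of [1] | passive | at least $\varepsilon N/48$ |
| Any polynomial-time algorithm, if P ≠ NP | passive | $\Omega(\varepsilon^2N)$ |
| Algorithm of Sec. IV | passive | $O(\varepsilon^2N+\log^2(1/\varepsilon))$ |
| Any polynomial-time algorithm, if P ≠ NP | with generators | $\Omega(\varepsilon N)$ |

On large passive feeders, the error of first order in $\varepsilon$ can thus be removed, and the error of second order cannot. To first order, the loss on a line depends only on how many EVs it serves. To second order, it also depends on where they are, and this dependence can encode an NP-hard problem.

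### B. Literature

Lehmann *et al.* [3] prove that AC feasibility is NP-hard on trees. Dvijotham *et al.* [4] show that OPF on trees can still be approximated by dynamic programming. That approach does not directly cover battery swapping, since an EV couples buses that may be far apart in the tree. Khonji *et al.* [5] are closest to our setting. They give an approximation scheme for radial OPF with discrete demands when the number of lines is fixed, and prove inapproximability when their assumptions on the phase angles of demands are dropped. Here the network grows and all discrete loads are identical. We know of no earlier result that determines the best polynomial-time error in terms of the loss level.

Our reduction uses the pattern by which Lenstra *et al.* [6] encode three-dimensional matching in machine scheduling, together with the gap theorem of Petrank [7]. Azar *et al.* [8] use the same combination for load balancing in $\ell_p$ norms. Those reductions rely on jobs of different sizes. In ours, the difference comes from the power flow equations.

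The inequalities that we add to the relaxation are split cuts for a cone; see Modaresi *et al.* [9]. The new observation is that a ratio of two *continuous* power flow variables stays close to a lattice. Our discretization rounds one binary digit at a time, as do Lovász *et al.* [10]. It cuts long cycles into pieces, as do Arora *et al.* [11] and Chekuri *et al.* [12]. It chooses signs by applying the Beck–Fiala theorem [13] to dyadic intervals, as does Beck [14]. Monotonicity of passive feeders is familiar from work on exactness of the SOCP relaxation [5], [15].

Sec. II states the model. Sec. III gives the lower bounds, Sec. IV gives the matching algorithm, and Sec. V discusses what remains open. The proofs are in the appendices.

## II. Problem formulation

We use the model of [1]. Units are chosen so that a charging battery draws power $1$ and the substation voltage is $1$. All data are rational.

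There are $A$ EVs and $N\ge2$ stations at distinct buses. Station $j$ has an integer number $m_j$ of charged batteries and is at distance $d_{aj}$ from EV $a$. An *assignment* is a vector $u\ge0$ with

$$
\sum_j u_{aj}=1,\qquad u_j:=\sum_a u_{aj}\le m_j,\qquad u_{aj}=0\ \text{ if $j$ is out of range of $a$}. \tag{1}
$$

It is *binary* if all $u_{aj}\in\{0,1\}$.

The feeder is a tree with line set $\mathbb E$, rooted at the substation bus $0$, which has no station. Each line is named after the bus at its downstream end. The substation has a single outgoing line, line $1$, whose rating represents the substation capacity. We write $f\preceq e$ if $f$ equals $e$ or is downstream of it.

Line $e$ has impedance $z_e$, which may be zero, squared current $l_e$, and sending-end power $S_e=P_e+\mathbf iQ_e$. Bus $j$ has squared voltage $v_j$, and $w_e$ denotes the squared voltage at the sending end of line $e$. Line $e$ feeds $N_e$ stations and $n_e:=\sum_{j\preceq e}u_j$ EVs. Let $b_e$ be the total of all other loads that it feeds, including batteries already on charge, minus the output of any generators there. The DistFlow equations [16] are

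$$
S_e=b_e+n_e+\sum_{f\preceq e}z_fl_f, \tag{2a}
$$

$$
v_j=1-\sum_{e\succeq j}\left(2\,\mathrm{Re}(\bar z_eS_e)-|z_e|^2l_e\right), \tag{2b}
$$

$$
w_el_e=|S_e|^2. \tag{2c}
$$

A *power flow* is a solution of (2) with positive voltages. The operating limits are

$$
|S_e|\le\overline S_e,\qquad \underline v_j\le v_j\le\overline v_j,\qquad P_1\ge0, \tag{3}
$$

and each generator on the feeder has a range of permitted outputs. The scheduling problem is to minimize

$$
F(P_1)+(\text{cost of the other generators})+\alpha\sum_{a,j}d_{aj}u_{aj} \tag{4}
$$

over binary assignments and power flows that respect these limits. Here $F(p)=\kappa_1p+\kappa_2p^2$ and $\kappa_1,\kappa_2,\alpha\ge0$. We denote the minimum by OPT.

A feeder is *passive* if only the substation generates, all impedances and background loads have nonnegative real and imaginary parts, and all $\overline v_j\ge1$.

The *loss level* of a feeder is

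$$
\max_j\sum_{e\succeq j}\omega_e,\qquad\text{where }\ \omega_e:=|z_e|\sigma_e,\quad \sigma_e:=\overline S_e+N_e+1. \tag{5}
$$

If each line is rated for at least $\max\{N_e,1\}$ batteries, the loss level is within a factor $3$ of $\max_j\sum_{e\succeq j}|z_e|\overline S_e$. The latter is the usual estimate of the voltage drop at full rating. Throughout, $\varepsilon\in(0,1/100]$ is a rational upper bound on the loss level.

Let $Z_j:=\sum_{e\succeq j}|z_e|$. In a feasible instance, a binary assignment has *excess at most $H$* if it has a power flow, with generator outputs in their ranges, such that:

- every line satisfies $|S_e|\le\overline S_e+H$;
- every voltage satisfies $\underline v_j-2Z_jH\le v_j\le\overline v_j+2Z_jH$;
- the cost (4), with $P_1$ replaced by $\max\{P_1-H,0\}$, is at most OPT.

Each allowance corresponds to $H$ additional batteries. The constraints (1) are never relaxed.

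## III. Lower bounds

### A. Discretizing the standard relaxation

The relaxation in [1] allows fractional $u$ and replaces (2c) by $w_el_e\ge|S_e|^2$. Two discretization rules are suggested there: send each EV to the station with its largest share, or sample a station according to the shares. Both use only pairs $(a,j)$ with $u_{aj}>0$.

**Proposition 1.** *For every $\varepsilon\le1/100$ and every $N$ divisible by $3$, there is a feasible passive instance with loss level at most $\varepsilon$ and the following property. The relaxation has a unique optimal assignment $u$, and its optimum satisfies (2c). Every binary assignment that uses only pairs with $u_{aj}>0$ overloads a line by at least $\varepsilon N/48$.*

The proof is in Appendix A. Two half batteries on separate lines cause about half the loss of one whole battery, so the relaxation underestimates the loss of every split EV.

### B. All polynomial-time algorithms

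Proposition 1 concerns one relaxation. The next two results hold for every method, centralized or distributed.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\le1/100$. Unless P = NP, no polynomial-time algorithm finds a binary assignment with excess at most $c\varepsilon^2N$ on all feasible passive instances with loss level at most $\varepsilon$ and sufficiently large $N$. This remains true if the feeder is resistive, there is no background load, and only the overload of line $1$ is counted.*

**Theorem 2.** *If dispatchable generators are allowed on the feeder, the first assertion of Theorem 1 holds with $c\varepsilon N$ in place of $c\varepsilon^2N$. This remains true if all generators have the same linear cost and only the cost is counted.*

Appendix B proves both theorems with one reduction.

**Remark 1.**

1. The reduction is polynomial in the encoding length of $\varepsilon$. Hence $\varepsilon$ may also be any function of $N$ computable in time polynomial in $N$.
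2. Theorem 1 is not caused by inexactness of the SOCP relaxation. On a passive feeder, that relaxation is exact for every fixed assignment (Lemma 4).
3. The driving ranges in all three constructions can be realized by Euclidean distances in the plane.

## IV. A matching solution

In this section the feeder is passive. We first tighten the relaxation so that it charges for the losses missed in Proposition 1. We then discretize so that the actual losses stay close to the charged ones.

### A. Strengthened relaxation

We regard $S$ and $v$ as the affine functions of $(u,l)$ given by (2a) and (2b). Suppose $C_e=\sum_{j\preceq e}c_j$ with all $c_j\ge0$. Exchanging the order of summation and using (5) gives

$$
\sum_{f\preceq e}\omega_fC_f\le\varepsilon C_e. \tag{6}
$$

For $u,l\ge0$, the quantity $P_e+Q_e$ has this form and lies between $|S_e|$ and $\sqrt2|S_e|$. Therefore

$$
\sum_{f\preceq e}\omega_f|S_f|\le1.5\,\varepsilon|S_e|. \tag{7}
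$$

Each summand in (2b) lies in $[0,2|z_e||S_e|]$, because $z_e$ and $S_e-z_el_e$ are in the first quadrant. So, whenever $|S_e|\le\sigma_e$ on all lines,

$$
1-2\varepsilon\le v_j\le1. \tag{8}
$$

By (2c), (7) and (8), every feasible schedule satisfies

$$
\sum_{f\preceq e}\mathrm{Re}(z_f)\,l_f\le1.6\,\varepsilon\sigma_e. \tag{9}
$$

Together, (2a), (8), (9) and $0\le P_e\le\sigma_e$ imply

$$
0\le\frac{P_e}{w_e}-\mathrm{Re}\,b_e-n_e\le\eta_e:=4\varepsilon\sigma_e. \tag{10}
$$

Take a line with $\eta_e<1$ and an integer $k\in\{0,\dots,A\}$. Put $x^-=\mathrm{Re}\,b_e+k+\eta_e$ and $x^+=\mathrm{Re}\,b_e+k+1$. For a binary assignment $n_e$ is an integer, so (10) keeps $P_e/w_e$ out of the interval $(x^-,x^+)$. Expanding $(P_e/w_e-x^-)(P_e/w_e-x^+)\ge0$ shows that every feasible schedule satisfies the convex constraint

$$
l_e\ge(x^-+x^+)P_e-x^-x^+w_e+\frac{Q_e^2}{w_e}. \tag{11}
$$

The *strengthened relaxation* is the relaxation of [1] with (8), (9) and all the constraints (11) added. It is an SOCP of polynomial size, and its value is at most OPT.

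Write $t_e:=n_e-\lfloor n_e\rfloor$ and

$$
\nu_e:=N_e+\frac{|\{f:f\preceq e\}|}{2|\mathbb E|}.
$$

The second term of $\nu_e$ is at most $1/2$ and serves only to absorb numerical error.

**Lemma 1.** *For a feasible passive instance, one can compute in polynomial time an assignment $u$ and a vector $l\ge0$ such that, for all lines and buses,*

$$
|S_e|\le\overline S_e+\tfrac12,\qquad v_j\ge\underline v_j, \tag{12a}
$$

$$
w_el_e\ge|S_e|^2+t_e(1-t_e)-5\varepsilon\sigma_e\nu_e. \tag{12b}
$$

*Its cost, with $P_1$ replaced by $\max\{P_1-1,0\}$, is at most OPT.*

The proof is in Appendix C. The term $t_e(1-t_e)$ is the variance of an unbiased rounding of $n_e$ to its neighboring integers. The standard relaxation omits this term.

### B. Discretization

The discretization has two tasks. It should round each $n_e$ to a neighboring integer, since (12b) pays for no more than that. It should also balance the marginal losses within every subtree. We allow exceptions $\beta_j$ to the first task, of total size about $\varepsilon N$, and use that freedom for the second. A unit of exception adds only $O(\varepsilon)$ to the losses.

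Let $\Lambda:=\lceil\log_2N\rceil+1$. Hats mark quantities that belong to the binary assignment.

**Lemma 2.** *Let $u$ be an assignment, and give each station a complex weight $\gamma_j$ with $|\mathrm{Re}\,\gamma_j|+|\mathrm{Im}\,\gamma_j|\le3\varepsilon$. One can compute in polynomial time a binary assignment $\hat u$ and a number $\beta_j$ for each station such that:*

1. *the travel distance does not increase, and $|\hat u_j-u_j|\le1$ for every station;*
2. *$\hat n_e-\sum_{j\preceq e}\beta_j\in\{\lfloor n_e\rfloor,\lceil n_e\rceil\}$ for every line;*
3. *$|\beta_j|\le3$ and $\sum_j|\beta_j|\le2\varepsilon N+26\Lambda$;*
4. *$|\hat n_e-n_e|$ and $\big|\sum_{j\preceq e}\gamma_j(\hat u_j-u_j)\big|$ are $O(\Lambda^2)$ for every line.*

The proof is in Appendix D.

### C. The algorithm

Compute $(u,l)$ by Lemma 1. Set

$$
\theta_e:=\frac{2P_e+1-2t_e}{w_e},\qquad\gamma_j:=\sum_{e\succeq j}z_e\theta_e. \tag{13}
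$$

By (8) and (12a), $|\theta_e|\le2.05\sigma_e$. Hence $|\gamma_j|\le2.05\varepsilon$, and Lemma 2 applies with these weights. Output the assignment $\hat u$ that it returns.

**Theorem 3.** *On every feasible passive instance with loss level at most $\varepsilon\le1/100$, this deterministic polynomial-time algorithm returns a binary assignment with excess*

$$
O\!\left(\varepsilon^2N+\log^2(1/\varepsilon)\right).
$$

*The implied constant is absolute.*

The proof is in Appendix E.

**Remark 2.**

1. The bound does not depend on the number of EVs, the number of buses, or the size of the background load.
2. For $N\ge\varepsilon^{-2}\log^2(1/\varepsilon)$, Theorems 1 and 3 agree up to a constant factor.
3. By Theorem 2, the guarantee cannot be extended to feeders with dispatchable generators unless P = NP.

## V. Concluding remarks

Assuming P ≠ NP, the smallest excess that can be guaranteed in polynomial time on passive radial feeders is $\Theta(\varepsilon^2N)$, for $\varepsilon\le1/100$ and $N\ge\varepsilon^{-2}\log^2(1/\varepsilon)$. The method of [1] can be worse by a factor of order $1/\varepsilon$. In the full model of [1], which includes distributed generators, an excess of order $\varepsilon N$ is unavoidable.

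These are worst-case statements about many stations, and they do not conflict with the good results reported in [1] for four. We have not optimized the constants or the threshold $1/100$. It remains open whether the logarithmic term is needed, and what upper bound holds with generators. In our hard instances a single battery uses a constant fraction of the rating of a lateral, so better guarantees may be possible when batteries are small relative to every line.

## Appendix A. Proof of Proposition 1

Consider a line of resistance $\rho$ with sending-end voltage $1$ that delivers real power $x$. Under (2c) or its relaxation, $P-\rho P^2\ge x$. So the line draws at least

$$
\Phi_\rho(x):=\frac{1-\sqrt{1-4\rho x}}{2\rho}=x+\rho x^2+2\rho^2x^3+\cdots, \tag{14}
$$

and it satisfies (2c) when it draws exactly this amount. All coefficients of the series are positive. Hence $\Phi_\rho$ is strictly convex and $\Phi_\rho(1)-2\Phi_\rho(1/2)\ge\rho/2$.

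Let $q=N/3$, $\rho=\varepsilon/4$, $F(p)=p$ and $\alpha=1$. There are $q$ EVs and no background loads. Each EV can reach three stations of its own, each with one battery. Two are *near*, at distance $1$, and one is *far*, at distance $3$.

Line $1$ has zero impedance and rating $4q$. Each far station is joined to bus $1$ by a line of zero impedance. Bus $2$ is also joined to bus $1$ with zero impedance, and each near station is joined to bus $2$ by a line of resistance $\rho$. The lines to the stations have rating $2$. Line $2$ has a rational rating between $2q\Phi_\rho(1/2)$ and $2q\Phi_\rho(1/2)+q\rho/4$. The voltage limits are $[0.81,1.21]$. The loss level is $4\rho=\varepsilon$, and sending every EV to its far station is feasible.

In the relaxation, an EV with near shares $x,x'$ costs at least

$$
\Phi_\rho(x)+\Phi_\rho(x')+(x+x')+4(1-x-x').
$$

Since $\Phi_\rho'<2$ on $[0,1]$, the unique minimizer is $x=x'=1/2$. Giving every EV these shares, with each line drawing (14), is feasible. This is therefore the relaxed optimum. On lines of zero impedance, $l_e$ affects nothing and is set by (2c).

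If every EV goes to a near station, line $2$ carries at least $q\Phi_\rho(1)$. This exceeds its rating by at least $q\rho/4=\varepsilon N/48$. ∎

## Appendix B. Proof of Theorems 1 and 2

We first analyze two gadgets. Each is fed from a bus with voltage $1$ and contains three stations, of types 1, 2 and 3, with one battery each. There is no background load or reactive power. All ratings are $4$ and all voltage limits are $[0.81,1.21]$.

- **Passive gadget.** A line of resistance $\rho$ leads to a hub. The stations of types 1 and 2 are joined to the hub with zero impedance. The station of type 3 is joined to it with resistance $\rho$.
- **Active gadget.** Four lines of resistance $\rho$ are in series. The three intermediate buses hold the stations of types 1, 3, 2, in this order. The last bus has a generator with real output in $[0,3]$.

Both gadgets have loss level at most $32\rho$.

A gadget is in *state* $(x,y)$ if its stations of types 1 and 2 receive $x\in\{0,1,2\}$ EVs in total and its station of type 3 receives $y\in\{0,1\}$. Let $L(x,y)$ be the least real loss of any power flow in this state, ignoring line and voltage limits. Call the states $(2,0)$ and $(0,1)$ *good* and the other four *bad*.

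**Lemma 3.** *There is an absolute constant $\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$. Each $L(x,y)$ is attained within the limits. There is an affine function $\lambda(x,y)$ with $L=\lambda$ in good states and $L\ge\lambda+\mu$ in bad states. Here $\mu=\rho^2$ for the passive gadget and $\mu=\rho/5$ for the active gadget.*

*Proof.* At $\rho=0$, the Jacobian of the equations $w_el_e-|S_e|^2=0$ with respect to $l$ is the identity. So for small $\rho$ there is a power flow close to the lossless one. With the best generator output, the sum of $l_e$ over the resistive lines is then at most $20$. We may restrict attention to power flows with this property.

By (2a) and (2b), their line flows are within $O(\rho)$ of the lossless values, and their voltages are $1+O(\rho)$. They therefore form a compact set and respect the limits.

In the passive gadget put $s=x+y$. Let $l$ and $l'$ be the squared currents into the hub and into the station of type 3. Then

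$$
l=\big(s+\rho(l+l')\big)^2,\qquad l'=\frac{(y+\rho l')^2}{1-2\rho s+O(\rho^2)}.
$$

Substituting $l=s^2+O(\rho)$ and $l'=y+O(\rho)$ on the right gives

$$
L(x,y)=\rho(s^2+y)+\rho^2(2s^3+4sy+2y)+O(\rho^3). \tag{15}
$$

In the active gadget, let the loads along the line be $p_1,p_2,p_3$. Up to $O(\rho^2)$, the least loss is

$$
\rho\min_{0\le g\le3}\left[(p_1+p_2+p_3-g)^2+(p_2+p_3-g)^2+(p_3-g)^2+g^2\right].
$$

In the states $(0,0),(1,0),(2,0),(0,1),(1,1),(2,1)$, this equals $\rho/4$ times $0,3,8,4,11,20$, respectively. For $x=1$, both choices of station give the same value.

For either gadget, set

$$
J:=L(1,0)+L(1,1)-L(2,0)-L(0,1).
$$

Let $\lambda$ be the affine function that agrees with $L$ in the good states and has $\lambda(1,0)=L(1,0)-J/2$. Since $(1,0)+(1,1)=(2,0)+(0,1)$, we also have $\lambda(1,1)=L(1,1)-J/2$.

In the passive gadget, (15) gives $J/2=2\rho^2+O(\rho^3)$ and $\lambda=\rho(3s-2+y)+O(\rho^2)$. In the two remaining states, $(0,0)$ and $(2,1)$, it follows that $L-\lambda=2\rho+O(\rho^2)$.

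In the active gadget, $J/2=\rho/4+O(\rho^2)$ and $\lambda=\frac\rho4(6x+8y-4)+O(\rho^2)$. In the two remaining states, $L-\lambda=\rho+O(\rho^2)$. The claim follows for small $\rho$. ∎

We use the following theorem of Petrank [7]. An instance of three-dimensional matching consists of disjoint sets $W_1,W_2,W_3$ of size $q$ and a set of $M$ triples in $W_1\times W_2\times W_3$. There are constants $\Delta$ and $\zeta>0$ for which it is NP-hard to distinguish the following two cases, even when every element lies in at least one and at most $\Delta$ triples:

- there are $q$ disjoint triples;
- every family of disjoint triples has at most $(1-\zeta)q$ members.

*The reduction.* Put $\rho=c_0\varepsilon$, where $c_0\le\min\{1/32,\rho_0\}$ is a positive rational constant. Give line $1$ zero impedance, and attach one gadget to bus $1$ for each triple. Then $N=3M\le3\Delta q$, and the loss level is at most $\varepsilon$. Label the station of type $i$ with the $i$th element of the triple.

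Create one EV for each element of $W_1\cup W_2$. For an element of $W_3$ that lies in $k$ triples, create $k-1$ EVs. Each EV can reach exactly the stations labeled with its element. In the plane, this is realized by placing the stations and EVs of each element in a separate small cluster. Let $\alpha=0$, and let all generation have unit price.

In any binary assignment, the states of the $M$ gadgets sum to $(2q,M-q)$. The values of $\lambda$ therefore sum to

$$
L^*:=qL(2,0)+(M-q)L(0,1).
$$

By Lemma 3, every power flow satisfies

$$
\text{total generation}\ \ge\ A+L^*+\mu\cdot(\text{number of bad gadgets}). \tag{16}
$$

For each element of $W_3$, exactly one of its gadgets has $y=0$. Those among these $q$ gadgets that are good have state $(2,0)$, and their triples are disjoint. So an assignment with fewer than $\zeta q$ bad gadgets exhibits more than $(1-\zeta)q$ disjoint triples. Conversely, $q$ disjoint triples give an assignment with no bad gadget and with total generation $A+L^*$.

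*Proof of Theorem 1.* Use passive gadgets, so that total generation is $P_1$. Choose a rational rating $\overline S_1$ between $A+L^*$ and $A+L^*+\zeta\mu/4$. This takes polynomial time, since $L(2,0)=\Phi_\rho(2)-2$ and $L(0,1)=\Phi_{2\rho}(1)-1$.

Suppose there are $q$ disjoint triples. Then the instance is feasible. If $c\le\zeta c_0^2/(6\Delta)$, we have $c\varepsilon^2N\le\zeta q\mu/2$. By (16), an assignment that overloads line $1$ by at most $c\varepsilon^2N$ has fewer than $\zeta q$ bad gadgets.

An algorithm as in the theorem would thus separate the two cases. Run it for its polynomial time bound, and accept if its output exhibits more than $(1-\zeta)q$ disjoint triples. Instances with bounded $N$ are solved by enumeration. ∎

*Proof of Theorem 2.* Use active gadgets and set $\overline S_1=4M$. If there are $q$ disjoint triples, the instance is feasible and $\mathrm{OPT}\le A+L^*$. An assignment that meets the cost condition with allowance $H$ has total generation at most $\mathrm{OPT}+H$. If $c\le\zeta c_0/(30\Delta)$ and $H=c\varepsilon N$, then $H\le\zeta q\mu/2$. By (16) there are fewer than $\zeta q$ bad gadgets, and we conclude as before. ∎

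## Appendix C. Proof of Lemma 1

We first show that every feasible point of the strengthened relaxation satisfies

$$
w_el_e\ge|S_e|^2+t_e(1-t_e)-5\varepsilon\sigma_eN_e. \tag{17}
$$

If $N_e=0$, then $t_e=0$ and (17) is the cone constraint. If $N_e\ge1$ and $\eta_e\ge1$, then (17) is weaker than the cone constraint.

Otherwise use (11) with $k=\lfloor n_e\rfloor$, and write $\psi=P_e/w_e$. That constraint reads

$$
w_el_e\ge|S_e|^2+w_e^2(\psi-x^-)(x^+-\psi).
$$

The relaxation imposes (8) and (9), so (10) holds. Thus $\psi=\mathrm{Re}\,b_e+n_e+\xi$ with $0\le\xi\le\eta_e$, and

$$
(\psi-x^-)(x^+-\psi)=\big(t_e-(\eta_e-\xi)\big)(1-t_e-\xi)\ge t_e(1-t_e)-\eta_e.
$$

Now $1-4\varepsilon\le w_e^2\le1$, $t_e(1-t_e)\le1/4$ and $\varepsilon+\eta_e\le5\varepsilon\sigma_e$. This proves (17).

It remains to deal with finite precision. Add the redundant bounds $P_e,Q_e\le\overline S_e$, write the line limits as $P_e^2+Q_e^2\le\overline S_e^2$, and put $h=\varepsilon/|\mathbb E|$. Every nonlinear term has the form $y^2/w$, with $y\in\{P_e,Q_e\}$ and $w\in\{w_e,1\}$. It occurs in the objective or on the smaller side of an inequality. Replace it by

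$$
\max\{2xy-x^2w:\ x\in h\mathbb Z,\ 0\le x\le2\sigma_e\}.
$$

Since $2xy-x^2w=y^2/w-w(y/w-x)^2$, this maximum lies between $\max\{y^2/w-h^2,0\}$ and $y^2/w$. It is attained at the grid point nearest to $y/w$.

The result is a rational linear program with a polynomial-time separation oracle and value at most OPT. The ellipsoid method solves it exactly in polynomial time [17]. Its solution satisfies all the original linear constraints, and it violates (17) and the squared line limits by at most $2h^2$. We have

$$
2h^2\le\min\{1/4,\ 5\varepsilon\sigma_e(\nu_e-N_e)\},
$$

so (12) holds. The cost bound follows from $\max\{P_1-1,0\}^2\le\max\{P_1^2-h^2,0\}$. ∎

## Appendix D. Proof of Lemma 2

We use the Beck–Fiala theorem [13] in matrix form. If every column of a rational matrix $G$ has $\ell_1$-norm at most $\tau$, then a sign vector $x$ with $\|Gx\|_\infty\le2\tau$ can be found in polynomial time.

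We recall the argument. Start at $x=0$ and freeze each coordinate when it reaches $\pm1$. Keep a row at zero while its $\ell_1$-norm on the unfrozen coordinates exceeds $\tau$. There are fewer such rows than unfrozen coordinates, so another coordinate can always be frozen. Once released, a row changes by at most $2\tau$.

*The network.* Take a node for each EV, a node $j'$ for each station $j$, and a node for each bus. Each EV supplies one unit, and bus $0$ absorbs everything. The arcs and their initial flows are:

- $a\to j'$, with flow $u_{aj}$;
- the *station arc* $j'\to j$, with flow $u_j$;
- the *line arc* from bus $e$ to its parent, with flow $n_e$;
- the *bypass arc* $j\to0$ for each station, with flow $\beta_j=0$.

Bypass flows may take either sign. They are a bookkeeping device and carry no power.

By integrality of minimum-cost flows, we can first round every arc flow to a neighboring multiple of $2^{-(\Lambda-1)}\le1/N$ without increasing the travel distance. The bypass flows stay zero, and each sum $\sum_{j\preceq e}\gamma_ju_j$ changes by less than $1$.

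*One step.* For $i=\Lambda-1,\dots,1$, suppose all flows are multiples of $2^{-i}$. Call an arc *odd* if its flow is an odd multiple. By conservation, each node meets an even number of odd arcs. Ignoring directions, the odd arcs therefore split into arc-disjoint simple cycles. Orient each cycle.

Let $K=\lceil1/\varepsilon\rceil$. A cycle with fewer than $2K$ station arcs forms a single *piece*. Cut every other cycle at the bus end of every $K$th station arc. The resulting paths are also pieces, and each has at most $2K$ station arcs. There are at most $N/K\le\varepsilon N$ cuts, all at distinct buses.

Send one unit along each piece. If the piece is a path, return this unit through the bypass arcs of its two endpoints. Each piece now defines a circulation $\chi$. We add $\pm2^{-i}\chi$ to the flow for every piece, with signs to be chosen below.

Every odd arc lies on exactly one piece. The return flows use the bypass arc of each cut bus exactly twice. Hence, for any choice of signs, all flows become multiples of $2^{-i+1}$. An arc other than a bypass changes only if it is odd, and then by $2^{-i}$. It therefore stays between the floor and the ceiling of its initial value. A bypass flow changes by at most $3\cdot2^{-i}$.

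*Choice of signs.* List the stations in depth-first order and form the dyadic intervals of this list. Each station lies in at most $\Lambda$ of them. The stations fed by any line form a disjoint union of at most $2\Lambda$ of them.

Form a matrix with one column for each piece. For each dyadic interval $I$ it has three rows, with entries

$$
\sum_{j\in I}\chi(j\to0),\qquad\mathrm{Re}\sum_{j\in I}\gamma_j\chi(j'\to j),\qquad\mathrm{Im}\sum_{j\in I}\gamma_j\chi(j'\to j).
$$

One further row has entries $\sum_j\mathrm{sign}(\beta_j)\chi^\circ(j\to0)$, where $\chi^\circ$ is the unit flow on the piece without the return flow.

A simple cycle visits bus $0$ at most once, so a piece contains at most two bypass arcs. The return flow uses at most two more. Each column thus has $\ell_1$-norm at most

$$
(4+6K\varepsilon)\Lambda+2\le13\Lambda.
$$

Choose the signs by the Beck–Fiala theorem, so that every signed row sum has absolute value at most $26\Lambda$. If the travel distance would increase, reverse all signs.

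*Conclusion.* After the last step the flow is integral. Its EV arcs give a binary $\hat u$ that uses only pairs with $u_{aj}>0$ and has $\hat u_j\le\lceil u_j\rceil\le m_j$. This proves (1) and item 1. By conservation, line arc $e$ carries $\hat n_e-\sum_{j\preceq e}\beta_j$, which proves item 2.

Since $\sum_i2^{-i}<1$, we have $|\beta_j|\le3$. An odd bypass flow has absolute value at least $2^{-i}$. So, before the return flows are added, the change of $\sum_j|\beta_j|$ in step $i$ equals $2^{-i}$ times the signed sum of the last row. The return flows add at most $2\cdot2^{-i}$ per cut. Step $i$ therefore increases $\sum_j|\beta_j|$ by at most $2^{-i}(26\Lambda+2\varepsilon N)$. This proves item 3.

Over all steps, the quantity measured by each dyadic row changes by at most $26\Lambda$. Summing over at most $2\Lambda$ intervals, and using item 2 and the bound on the initial rounding, proves item 4. ∎

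## Appendix E. Proof of Theorem 3

The first step is to reduce the power flow equations to inequalities.

**Lemma 4.** *Fix an assignment on a passive feeder. Suppose $\hat l\ge0$ gives, through (2a) and (2b), positive voltages with $\hat w_e\hat l_e\ge|\hat S_e|^2$ on all lines. Then there is a power flow with $0\le P_e\le\hat P_e$, $0\le Q_e\le\hat Q_e$ and $\hat v_j\le v_j\le1$.*

*Proof.* For $l\ge0$, the quantities $P_e$ and $Q_e$ are nonnegative and nondecreasing in $l$. The summand in (2b) equals $2\,\mathrm{Re}\big(\bar z_e(S_e-z_el_e)\big)+|z_e|^2l_e$, so each $v_j$ is at most $1$ and nonincreasing in $l$. The map $l\mapsto(|S_e|^2/w_e)_e$ is therefore continuous and monotone on $[0,\hat l]$, and it maps this box into itself. Its iterates from $0$ increase to a fixed point, which is the required power flow. ∎

*Proof of Theorem 3.* Let $(u,l)$, with flows $S$ and voltages $v$, be the output of Lemma 1. Let $\hat u$ and $\beta$ be the output of Lemma 2. Define

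$$
\delta_e:=\hat n_e-n_e,\qquad B_e:=\sum_{j\preceq e}|\beta_j|,\qquad V_e:=\sum_{f\succeq e}|z_f|\nu_f,
$$

$$
E_e:=\varepsilon\nu_e+B_e+|S_e|V_e,\qquad\hat l_e:=l_e+\theta_e\delta_e+30\,\sigma_eE_e.
$$

Let $\hat S$ and $\hat v$ be determined by $(\hat u,\hat l)$ through (2a) and (2b). We will use

$$
|\delta_e|\le N_e\le\nu_e,\qquad B_e\le3\nu_e,\qquad|S_e|+\nu_e\le\sigma_e,\qquad V_e\le\varepsilon.
$$

Steps 1–3 verify the hypothesis of Lemma 4. Step 4 bounds the excess.

*Step 1: the margin.* We claim that

$$
\sum_{f\preceq e}\omega_fE_f\le2.5\,\varepsilon E_e. \tag{18}
$$

By (6), the terms $\varepsilon\nu_f+B_f$ contribute at most $\varepsilon(\varepsilon\nu_e+B_e)$. For the last term of $E_f$, write

$$
\sum_{f\preceq e}\omega_f|S_f|V_f=\sum_g|z_g|\nu_g\sum_{f\preceq e,\ f\preceq g}\omega_f|S_f|.
$$

By (7), the inner sum is at most $1.5\varepsilon|S_e|$ if $g\succeq e$, and at most $1.5\varepsilon\sigma_g$ if $g\prec e$. For other $g$ it is empty. By (6), the total is at most $1.5\varepsilon(|S_e|V_e+\varepsilon\nu_e)$. This proves (18).

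*Step 2: coarse bounds.* Let $D_e:=\sum_{f\preceq e}|z_f||\hat l_f-l_f|$. From (6), (18) and $\varepsilon\le1/100$,

$$
D_e\le2.05\,\varepsilon\nu_e+0.75\,E_e.
$$

Since $\varepsilon\nu_e\le E_e\le3.01\nu_e+\sigma_eV_e$, this gives

$$
D_e\le2.8\,E_e,\qquad D_e\le2.3\,\nu_e+0.75\,\sigma_eV_e\le2.4\,\sigma_e. \tag{19}
$$

By (2a), $|\hat S_e-S_e-\delta_e|\le D_e$. By (2b) and (19),

$$
|\hat v_j-v_j|\le\sum_{e\succeq j}|z_e|(2\nu_e+3D_e)\le8.9\,V_j+2.25\,\varepsilon V_j\le9V_j.
$$

Hence $|\hat w_e-w_e|\le9V_e$. Also $w_e\ge0.98$ by (8), and all $\hat v_j\ge0.89$.

*Step 3: the cone inequality.* With $k=\lfloor n_e\rfloor$, we have the identity

$$
\delta_e^2=t_e(1-t_e)+(1-2t_e)\delta_e+(\hat n_e-k)(\hat n_e-k-1).
$$

By item 2 of Lemma 2, one factor of the last product has absolute value at most $B_e$. The other has absolute value at most $N_e+1\le\sigma_e$. Put $Y:=|S_e+\delta_e|\le\sigma_e$. Then (12b) and (13) give

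$$
Y^2=|S_e|^2+2P_e\delta_e+\delta_e^2\le w_e(l_e+\theta_e\delta_e)+5\sigma_eE_e.
$$

By (19), $|\hat S_e|^2\le Y^2+(2\sigma_e+D_e)D_e\le Y^2+12.32\,\sigma_eE_e$. Moreover, $Y^2V_e\le\sigma_e(|S_e|+\nu_e)V_e\le\sigma_eE_e$. Therefore

$$
\begin{aligned}
\frac{|\hat S_e|^2}{\hat w_e}&\le\frac{Y^2}{w_e}+\frac{9Y^2V_e}{0.98\cdot0.89}+\frac{12.32\,\sigma_eE_e}{0.89}\\
&\le l_e+\theta_e\delta_e+(5.2+10.4+14)\,\sigma_eE_e\ \le\ \hat l_e.
\end{aligned}
$$

In particular $\hat l\ge0$, and Lemma 4 applies.

*Step 4: the excess.* For $f\succeq e$ we have $|S_e|\le|S_f|\le\sigma_f$. Hence

$$
|S_e|V_e\le\sum_{f\succeq e}\omega_f\nu_f\le\varepsilon(N+1).
$$

With item 3 of Lemma 2, this gives $E_e=O(\varepsilon N+\Lambda)$.

Let $i$ be the parent of bus $e$, and put $\gamma_0=0$. Exchanging the order of summation in (2a) gives

$$
\hat S_e-S_e=(1-\gamma_i)\delta_e+\sum_{j\preceq e}\gamma_j(\hat u_j-u_j)+30\sum_{f\preceq e}z_f\sigma_fE_f.
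$$

The first two terms are $O(\Lambda^2)$ by item 4 of Lemma 2. The third has absolute value at most $75\varepsilon E_e$ by (18). So, on all lines,

$$
|\hat S_e-S_e|\le H_0=O(\varepsilon^2N+\Lambda^2).
$$

The change in the receiving-end power $S_e-z_el_e$ obeys the same bound. Its formula has $\gamma_e$ in place of $\gamma_i$ and $f\prec e$ in the last sum. The summand in (2b) equals $\mathrm{Re}(\bar z_eS_e)+\mathrm{Re}\big(\bar z_e(S_e-z_el_e)\big)$, so $\hat v_j\ge v_j-2Z_jH_0$.

By Lemma 4 and (12a), $\hat u$ has a power flow in which every line carries at most $\overline S_e+H_0+1/2$ and every squared voltage lies in $[\underline v_j-2Z_jH_0,\,1]$. The substation supplies at most $P_1+H_0$, and the travel distance has not increased. With the cost bound of Lemma 1, the excess is at most $H_0+1$.

Finally, $\log N\le\log(1+\varepsilon^2N)+2\log(1/\varepsilon)$, so $\Lambda^2=O(\varepsilon^2N+\log^2(1/\varepsilon))$. ∎
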